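# A Parity Law for Information-Theoretic Safe Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-Theoretic Safe Exploration (ISE) evaluates the safe parameter that reveals the most about the sign of an unknown constraint. Its known guarantee allows $\exp(O(1/\varepsilon))$ evaluations before the posterior variance in the safe set falls below $\varepsilon$. We ask how long this really takes for a Matérn kernel of smoothness $\nu$ in dimension $d$. On balls inside the safe region, the time is $\exp(\Theta(1/\varepsilon))$ if $\nu+d/2$ is an integer, and polynomial in $1/\varepsilon$ otherwise. For the usual half-integer kernels, ISE is therefore exponentially slow in every odd dimension and polynomial in every even one. In both regimes we determine the variance and the number of interior evaluations up to constant factors, in terms of the acquisition value. For Gaussian process samples with $\nu\ge3/2$ and $d\ge2$, we also find the exact polynomial exponent.

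## 1 Introduction

Safe exploration learns about an unknown constraint while evaluating only parameters that are very likely to satisfy it. Bottero et al. (2022) proposed ISE for this task. It jointly selects a safe parameter and a target, so that observing the first is most informative about the safety of the second.

They measure progress by the posterior variance in the safe set. Their theorem shows that, once this set stops growing, accuracy $\varepsilon$ is reached within $\exp(O(1/\varepsilon))$ evaluations. The proof uses only the information that a parameter carries about its own safety, which is tiny when the parameter is clearly safe. However, such a parameter may also carry information about distant, undecided ones. Does this information ever bring ISE back inside the safe region, and how often?

**Our contribution.** We answer this question for all Matérn kernels. If $\nu+d/2$ is an integer, distant targets cause only finitely many evaluations in an interior ball, and the variance there is of order $1/\ln n$. Otherwise they cause polynomially many evaluations in every such ball. For the Matérn-5/2 kernel, for example, accuracy $\varepsilon$ takes $\exp(\Theta(1/\varepsilon))$ evaluations in dimension three, but $\varepsilon^{-144/25+o(1)}$ in dimension four.

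**Related work.** Bottero et al. (2024) extend the analysis of ISE to a reachable safe set, using nested safe sets, and add an optimization component. Hübotter et al. (2024) prove polynomial variance rates for rules that target function values rather than signs. Bect et al. (2019) prove consistency, without rates, for related excursion-set criteria. For finitely many independent alternatives, Ryzhov (2016) shows that expected improvement samples the suboptimal ones logarithmically often. Our integer regime involves a similar balance between a Gaussian tail and a polynomial term.

The Markov property of Matérn fields of integer order is classical (Pitt, 1971), as is a parity effect for Lévy's Brownian motion (McKean, 1963). Screening of distant observations by nearby ones is studied by M. Stein (2002) and, with energy estimates, by Schäfer et al. (2021). For non-integer order we use the anti-locality theorem of Segal and Goodman (1965) and Murata (1973), in a duality argument similar to that of Ghosh et al. (2020). What is new here is that these properties determine the convergence rate of an adaptive design.

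## 2 Problem Statement

The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior. A parameter $x$ is safe if $f(x)\ge0$, and a safe seed $x_0$ is given. Evaluations of $f$ have independent Gaussian noise of variance $\lambda>0$.

**Gaussian processes.** The model is a centered Gaussian process (GP) with Matérn kernel
$$k(x,y)=\frac{2^{1-\nu}}{\Gamma(\nu)}|x-y|^\nu K_\nu(|x-y|),\qquad \nu>0,$$
where the lengthscale is absorbed into $\mathcal X$. We put $s=\nu+d/2$. After evaluations at $x_1,\dots,x_n$, the posterior has mean $\mu_n$, covariance $k_n$ and variance $\sigma_n^2\in(0,1]$. Let $R_n=\mu_n/\sigma_n$.

**Safe set.** Fix a nondecreasing sequence $\beta_n\ge0$. The *original* safe set is
$$S_n=\{x\in\mathcal X:R_n(x)\ge\beta_n\}\cup\{x_0\}.$$
The *nested* safe set is the union of these sets up to time $n$. We write $S_n$ for either.

**Safe exploration.** Let $c_1=1/(\pi\ln2)$ and $c_2=2c_1-1\approx-0.08$. The acquisition function of Bottero et al. (2022, Lemma 1) is
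$$\hat I_n(x,z)=\ln2\left[e^{-c_1R^2}-\sqrt{\frac{1-r}{1+c_2r}}\;e^{-c_1R^2/(1+c_2r)}\right],$$
where
$$R=R_n(z),\qquad r=r_n(x,z)=\frac{k_n(x,z)^2}{\sigma_n^2(z)\,(\lambda+\sigma_n^2(x))}.$$
ISE picks a maximizer $(x_{n+1},z_{n+1})$ over $S_n\times\mathcal X$ and evaluates $x_{n+1}$. We call $z_{n+1}$ the *target*, write $\alpha_n$ for the maximum value, and set $g_n=\min_{t\le n}\alpha_t$.

For a set $B$, let $N_n(B)$ count the first $n$ evaluations that lie in $B$, and let
$$\bar\sigma_n^2(B)=\sup_B\sigma_n^2,\qquad T_\varepsilon(B)=\min\{n:\bar\sigma_n^2(B)\le\varepsilon\}.$$
All balls have positive radius. The positive constants $c,C$, and those implied by $\asymp$, may depend on the run and on the balls considered, but not on time.

## 3 Information at a Distance

**The precision operator.** The reproducing kernel Hilbert space of $k$ on $\mathbb R^d$ is the Sobolev space $H=H^s$. Its inner product is $\langle u,w\rangle=\int u\,Lw$, where $L$ is a positive multiple of $(1-\Delta)^s$. By the rank-one update formula, $k_n$ is the reproducing kernel of $H$ for
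$$\langle u,w\rangle_n=\langle u,w\rangle+\lambda^{-1}\sum_{i\le n}u(x_i)w(x_i).$$
In particular, $\sigma_n(x)=\max\{w(x):\|w\|_n\le1\}$.

**Settled balls.** We call a closed ball $B$ *settled* in a run if there are open balls $U,V\subset\mathcal X$ with $B\subset V$, and constants $m,M>0$, such that for all large $n$
$$V\subset S_n,\qquad U\cap S_n=\emptyset,\qquad \mu_n\ge m\text{ on }V,\qquad |\mu_n|\le M\text{ on }U\cup V.$$
The safe set may keep changing elsewhere.

**Near and far targets.** The following picture guides the proofs. A target in $V$ is clearly safe, and it is worth an evaluation only while its variance is at least of order $1/\ln(1/g_n)$. For a target $z\notin V$, the covariance $u=k_n(\cdot,z)$ solves
$$Lu+\lambda^{-1}\sum_iu(x_i)\delta_{x_i}=0\quad\text{in }V.$$
If $s$ is an integer, $L$ is a differential operator. The data then make $u$ much smaller in $B$ than elsewhere in $V$, so some other safe parameter is always more informative. Otherwise $L$ is nonlocal, and the values of $u$ outside $V$ act as a source inside $B$. This keeps $u$ of order $1/N_n(B)$, so ISE returns to $B$ until $N_n(B)^{-2}$ is of order $g_n$.

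## 4 Theoretical Results

The first result holds run by run and makes no probabilistic assumption on $f$.

**Theorem 1.** *Let $B$ be settled. Then, for large $n$,*
$$\begin{aligned}
s\in\mathbb N:&\qquad \bar\sigma_n^2(B)\asymp\frac1{\ln(1/g_n)},&\quad N_n(B)&\asymp\big(\ln(1/g_n)\big)^{1+d/(2\nu)},\\
s\notin\mathbb N:&\qquad \bar\sigma_n^2(B)\asymp g_n^{\nu/(2\nu+d)},&\quad N_n(B)&\asymp g_n^{-1/2}.
\end{aligned}$$
*Moreover,*
$$c\,e^{-c_1\beta_n^2}\,n^{-2\nu/(2\nu+d-1)}\le g_n\le C\,n^{-2\nu/(2\nu+d)},\tag{1}$$
*and for nested safe sets $g_n\ge cn^{-2}$ whatever the choice of $\beta_n$.*

*Proof.* See Appendix A. ∎

Thus the variance decays logarithmically in the first case and polynomially in the second, provided that the safe sets are nested or that $\beta_n^2=O(\ln n)$. For GP samples, the hypothesis of Theorem 1 can be proved.

**Theorem 2.** *Let $f$ be drawn from the prior, let ties be broken measurably, and let $\Omega$ be the component of $\{x\in\mathcal X:f(x)>0\}$ containing $x_0$. The following hold almost surely on the event $f(x_0)>0>\min_{\mathcal X}f$.*

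*(a) For the original safe sets with $\beta_n^2=o(\ln n)$, every closed ball in the interior of $\Omega$ is settled. For nested safe sets with arbitrary $\beta_n$, if no $S_n$ contains an unsafe parameter, then every closed ball in $\Omega$ that is interior to some $S_n$ is settled.*

*(b) For every ball $B$ in (a), as $\varepsilon\to0$,*
$$T_\varepsilon(B)=\exp(\Theta(1/\varepsilon))\ \text{ if }s\in\mathbb N,\qquad T_\varepsilon(B)=O\big(\varepsilon^{-(2\nu+d)^2/(2\nu^2)}\big)\ \text{ if }s\notin\mathbb N.$$

*(c) If in addition $s\notin\mathbb N$, $\nu\ge3/2$, $d\ge2$ and $\beta_n^2=o(\ln n)$, then*
$$T_\varepsilon(B)=\varepsilon^{-\frac{(2\nu+d)(2\nu+d-1)}{2\nu^2}+o(1)},\qquad N_n(B)=n^{\frac{\nu}{2\nu+d-1}+o(1)}.$$

*Proof.* See Appendices A and B. ∎

The theorem covers constant $\beta_n$, the choice made in the experiments of Bottero et al. (2022). The table lists $T_\varepsilon(B)$ for two common kernels, omitting the $o(1)$ in the exponents.

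| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| $\nu=3/2$ | $e^{\Theta(1/\varepsilon)}$ | $\varepsilon^{-40/9}$ | $e^{\Theta(1/\varepsilon)}$ | $\varepsilon^{-28/3}$ |
| $\nu=5/2$ | $e^{\Theta(1/\varepsilon)}$ | $\varepsilon^{-84/25}$ | $e^{\Theta(1/\varepsilon)}$ | $\varepsilon^{-144/25}$ |

## 5 Discussion and Limitations

Slow learning in the interior does not imply slow classification. It matters when the posterior is reused, for example to optimize within the safe set. An arbitrarily small change of $\nu$ removes the exponential behavior. So does spending a fixed fraction of the steps on the most uncertain safe parameter. By Lemma 2, this gives variance $O(n^{-2\nu/(2\nu+d)})$ on every ball that stays in the safe set.

The results are asymptotic, and their constants are not uniform in $\nu$. We report no experiments and do not claim that the effect is visible at small budgets. The upper bounds concern interior balls, not the moving boundary of $S_n$. For a fixed $f\in H$, Theorem 1 applies to settled balls, but we have not proved that balls settle. Outside the range of Theorem 2(c), the polynomial exponent is only bracketed by the bounds on $g_n$ in Theorem 1.

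## 6 Conclusion and Societal Impact

Among Matérn kernels, the exponential bound for ISE is attained in the interior exactly when $\nu+d/2$ is an integer. In all other cases, a nonlocal covariance makes ISE learn there at a polynomial rate. The safety guarantees of the method are unaffected, but users should not assume that a long run has estimated the safety margin accurately.

## A Proofs

We first bound the acquisition function and the number of high-variance evaluations. We then prove a screening estimate and a nonlocal lower bound, and combine them. We write $\|\cdot\|$ for the norm of $H$ and $|\cdot|_b$ for the $H^b$ norm, so $|\cdot|_0$ is the $L^2$ norm. Four known facts are used.

**(F1)** Away from the origin, $L\delta_0$ is a smooth even function $J$ with $|J(y)|\le C|y|^{-d-2s}$. This function and its derivatives decay faster than any power (E. Stein, 1993, Ch. VI, §4). If $u,w\in H$ have supports at positive distance, then $\langle u,w\rangle=\iint J(x-y)u(y)w(x)\,dy\,dx$. For integer $s$, $J=0$.

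**(F2)** If $s\notin\mathbb N$, $w\in H^{-s}$, and both $w$ and $Lw$ vanish on a nonempty open set, then $w=0$. This is the theorem of Murata (1973), applied to mollifications of $w$.

**(F3)** For a cube $Q$ of side $h$, there is a linear map $p_Q$ into the polynomials of degree less than $s$ with $\sup_Q|w-p_Qw|\le Ch^\nu[w]_Q$. Here $[\cdot]_Q$ is the $H^s(Q)$ seminorm, and $\sum_Q[w]_Q^2\le C\|w\|^2$ for non-overlapping cubes. This follows from Dupont and Scott (1980) by Sobolev embedding and scaling.

**(F4)** For a continuous GP on $\mathcal X$ and any sequential design, $\mu_n$ and $k_n$ almost surely converge uniformly. Their limits are the mean and covariance of the conditional law of $f$ given all the data, which is Gaussian (Bect et al., 2019, Prop. 2.9).

Fix a smooth $\phi$ supported in the open ball of radius $1/2$, with $0\le\phi\le1=\phi(0)$. For $h\le1$, the bump $\phi_{x,h}=\phi((\cdot-x)/h)$ satisfies
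$$\|\phi_{x,h}\|^2\le Ch^{-2\nu},\qquad \|L\phi_{x,h}\|_{L^1}\le Ch^{-2\nu}.\tag{2}$$
The first bound follows by scaling the Fourier transform. The same scaling gives $|L\phi_{x,h}|\le Ch^{-2s}$, and (F1) gives $|L\phi_{x,h}(y)|\le Ch^d|y-x|^{-d-2s}$ for $|y-x|\ge h$. Together these give the second bound. Testing with the bump shows that
$$\sigma_n^{-2}(x)\le C\Big(h^{-2\nu}+N_n\big(\{y:|y-x|<h/2\}\big)\Big).\tag{3}$$

**Lemma 1.** *For fixed $R$, the function $\hat I_n$ is strictly increasing in $r$, and*
$$\pi^{-1}re^{-c_1R^2}\le\hat I_n\le\min\{r,e^{-c_1R^2}\}.$$
*If $x\in S_n$ and $|\mu_n(x)|\le M$, then*
$$\sigma_n^2(x)\le C/\ln(1/\alpha_n).\tag{4}$$

*Proof.* Write $\hat I_n=\ln2\;e^{-c_1R^2}(1-ab)$, where
$$a=\sqrt{1-\frac{2c_1r}{1+c_2r}},\qquad b=\exp\Big(-\frac{c_1|c_2|R^2r}{1+c_2r}\Big).$$
Both factors decrease in $r$, the first strictly. Also $1-r\le a\le1-c_1r$ and $1-c_1R^2r\le b\le1$. Hence $c_1r\le1-ab\le(1+c_1R^2)r$, which gives the bounds. For (4), take $z=x$. With $\sigma=\sigma_n(x)\le1$,
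$$\alpha_n\ge\frac{\sigma^2}{\pi(1+\lambda)}e^{-c_1M^2/\sigma^2}\ge e^{-C/\sigma^2}.\qquad∎$$

**Lemma 2.** *In any sequence of evaluations, at most $C\eta^{-s/\nu}$ steps $t$ satisfy $\sigma_t^2(x_{t+1})\ge\eta$.*

*Proof.* We combine the partition of Birman and Solomyak (1967) with the determinant argument of Srinivas et al. (2010). Take $N$ such steps, let $K$ be their kernel matrix, and let $0<\tau\le N$. Starting from a fixed cube $Q_0\supset\mathcal X$, split a dyadic cube of side $h$ whenever it holds more than $\tau h^{-2\nu}$ of the $N$ points. At most $C\min\{h^{-d},Nh^{2\nu}/\tau\}$ cubes of side $h$ are split. Summing over $h$, the final partition has at most $C(N/\tau)^{d/(2s)}$ cubes.

If $p_Qw=0$ for all these cubes, (F3) bounds the sum of $w^2$ over the $N$ points by $C\tau\|w\|^2$. By the min-max principle, after adjusting constants, at most $C(N/\tau)^{d/(2s)}$ eigenvalues of $K$ exceed $\tau$. None exceeds $N$. Discarding the other evaluations only increases variances, so
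$$N\ln(1+\eta/\lambda)\le\ln\det(I+K/\lambda)\le C\int_0^\infty\frac{(N/\tau)^{d/(2s)}}{\lambda+\tau}\,d\tau\le CN^{d/(2s)}.$$
We may assume $\eta\le1$, and the claim follows from $1-d/(2s)=\nu/s$. ∎

Since $0<\alpha_t\le\sigma_t^2(x_{t+1})/\lambda$, Lemma 2 gives
$$\sigma_n(x_{n+1})\to0,\qquad\alpha_n\to0,\qquad g_n\le Cn^{-\nu/s}.\tag{5}$$
Choose $t(n)\le n$ with $\alpha_{t(n)}=g_n$. Then $t(n)\to\infty$.

Until the end of the proof of Theorem 1, $B$ is settled. The ball $U$ contains finitely many evaluations, and we shrink it so that it contains none. By (3), for each fixed $z\in U$,
$$\inf_n\sigma_n(z)>0,\qquad\sup_n|R_n(z)|<\infty.\tag{6}$$

Choose concentric closed balls $B\subset B'\subset W\subset V$ with strictly increasing radii for $B,B',W$. Let $H_0=\{w\in H:\operatorname{supp}w\subset B'\}$. Fix $\chi\in C_c^\infty(V)$ equal to one near $W$, and define
$$F[u](x)=\int J(x-y)(1-\chi(y))u(y)\,dy,\qquad x\in W.$$
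By (F1), $\|F[u]\|_{C^p(W)}\le C_p\|u\|$ for every $p$. If $u$ is a multiple of $k_n(\cdot,z)$ with $z\notin V$, and $w\in H$ is supported in $W$, then $\langle u,w\rangle_n=0$. Therefore
$$\langle\chi u,w\rangle_n=-\int F[u]\,w.\tag{7}$$

**Lemma 3 (screening).** *If $u\in H$ and $\langle u,w\rangle_n=0$ for all $w\in H_0$, then $|u(x)|\le C\sigma_n(x)|u|_0$ for $x\in B$. The constant does not depend on the evaluations.*

*Proof.* We use a Caccioppoli iteration. Choose smooth cutoffs $0\le\zeta_j\le1$ supported in $B'$, with $\zeta_0=1$ on $B$, with $\zeta_{j+1}=1$ within distance $c2^{-j}$ of $\operatorname{supp}\zeta_j$, and with $\|\zeta_j\|_{C^p}\le C_p2^{pj}$. Put $b=s-1/2>0$. For some $A\ge2$, multiplication by $\zeta_j$ has norm at most $CA^j$ on $H^b$ and $H^s$, and
$$|\langle\zeta_jv,w\rangle-\langle v,\zeta_jw\rangle|\le CA^j|v|_b|w|_b,\qquad |\langle(1-\zeta_{j+1})u,\zeta_j^2u\rangle|\le CA^j|u|_0^2.$$
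The second estimate follows from (F1). The first follows from Young's inequality in Fourier variables because, with $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$,
$$\big|\langle\xi\rangle^{2s}-\langle\xi'\rangle^{2s}\big|\le C\langle\xi-\xi'\rangle^{1+b}\langle\xi\rangle^b\langle\xi'\rangle^b.$$

Let $E_j=\|\zeta_ju\|_n^2$ and $v=\zeta_{j+1}u$. Subtract $\langle u,\zeta_j^2u\rangle_n=0$ from $E_j$. The data terms cancel, leaving
$$E_j=\langle\zeta_jv,\zeta_jv\rangle-\langle v,\zeta_j^2v\rangle-\langle u-v,\zeta_j^2u\rangle\le CA^{2j}\big(|v|_b^2+|u|_0^2\big).$$
For $\tau\ge1$, splitting frequencies at $\langle\xi\rangle=\tau$ gives $|v|_b^2\le C\tau^{-1}E_{j+1}+\tau^{2s-1}|u|_0^2$. Take $\tau$ to be a large constant times $A^{2j}$. Then
$$E_j\le\theta E_{j+1}+CA^{4sj}|u|_0^2,\qquad\theta=A^{-4s}/2.$$
Since $E_j\le CA^{2j}\|u\|_n^2$ and $4s>2$, we have $\theta^jE_j\to0$. Iterating gives $E_0\le C|u|_0^2$. Finally, $|u(x)|=|(\zeta_0u)(x)|\le\sigma_n(x)E_0^{1/2}$. ∎

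**Lemma 4 (the source does not vanish).** *Let $s\notin\mathbb N$. There are a finite set $U_0\subset U$ and $c,h_0>0$ with the following property. For all large $n$ and every cube $Q\subset W$ of side at most $h_0$, some $z\in U_0$ has $|F[k_n(\cdot,z)]|\ge c$ throughout $Q$.*

*Proof.* Let $G_n$ represent a fixed bounded functional on $H$ with respect to $\langle\cdot,\cdot\rangle_n$, and put $a_n=\|G_n\|_n^2$. For $t\le n$,
$$\|G_t-G_n\|^2\le\|G_t-G_n\|_t^2=a_t-2a_n+\|G_n\|_t^2\le a_t-a_n.$$
So $G_n$ converges in $H$. In particular, $k_n(\cdot,z)$ converges to some $k_\infty(\cdot,z)$.

Fix $x\in W$. Apply this to the functional $w\mapsto F[w](x)$, and call the limit $G$. The reproducing property gives $G_n(z)=F[k_n(\cdot,z)](x)$, so $G(z)=F[k_\infty(\cdot,z)](x)$. The ball $U$ contains no evaluations and is disjoint from $V$. Hence, for $w\in C_c^\infty(U)$,
$$\langle G_n,w\rangle=\langle G_n,w\rangle_n=\int J(x-y)w(y)\,dy.$$
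Thus $L(G-\delta_x)=0$ on $U$. If $G$ vanished on $U$, (F2) would give $G=\delta_x$, which is impossible for $G\in H$.

Each $x\in W$ therefore has some $z\in U$ with $F[k_\infty(\cdot,z)](x)\ne0$. By compactness, there is a finite $U_0$ such that $\max_{z\in U_0}|F[k_\infty(\cdot,z)]|$ is bounded away from zero on $W$. The claim follows from the convergence of $F[k_n(\cdot,z)]$ in $C^1(W)$ for $z\in U_0$. ∎

**Lemma 5.** *Let $s\notin\mathbb N$. For large $n$ and all $w\in H$,*
$$\sup_{B'}w^2\le Cg_n^{\nu/(2s)}\|w\|_n^2,\qquad\int_{B'}w^2\le Cg_n^{1/2}\|w\|_n^2.$$

*Proof.* Every point of $V$ is admissible. So Lemma 1 and (6) give $\sup_V|k_n(\cdot,z)|\le C\sqrt{\alpha_n}$ for $z\in U_0$. Let $Q\subset W$ be an open cube with center $y$ and small side $h$. Apply (7) with $w=\phi_{y,h}$ and $u=k_n(\cdot,z)$, where $z$ comes from Lemma 4. As $F[u]$ has constant sign on $Q$, (2) yields
$$ch^d\le|\langle\chi u,\phi_{y,h}\rangle_n|\le C\sqrt{\alpha_n}\,\big(h^{-2\nu}+N_n(Q)\big).$$
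Choose $h$ so that $h^{2s}$ is a large constant times $\sqrt{\alpha_n}$. Then every such cube contains at least $h^{-2\nu}$ evaluations.

By equivalence of norms on the polynomials of degree less than $s$, there is an integer $q$ with the following property. For each such polynomial $p$ and each cube, $|p|$ is at least half its maximum on the cube throughout one of the $q^d$ equal subcubes.

Cover $B'$ by grid cubes $Q$ of side $qh$, which lie in $W$ for large $n$. For any $w\in H$, average $(p_Qw)^2$ over the evaluations in the subcube just described, and use (F3). This gives
$$\sup_Qw^2\le Ch^{2\nu}\Big([w]_Q^2+\sum_{i\le n:\ x_i\in\operatorname{int}Q}w(x_i)^2\Big).$$
Hence $\sum_Q\sup_Qw^2\le Ch^{2\nu}\|w\|_n^2$, which proves both bounds with $\alpha_n$ in place of $g_n$. Apply them at time $t(n)$, and use $\|w\|_{t(n)}\le\|w\|_n$. ∎

### Proof of Theorem 1

**Upper bounds on the variance.** For integer $s$, apply (4) at time $t(n)$. For non-integer $s$, use Lemma 5.

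To bound $N_n(B)$, we discard finitely many initial steps. Consider a remaining step $t<n$ with $x=x_{t+1}\in B$ and target $z$.

**Near targets, $z\in V$.** By Lemma 1, $g_n\le\exp(-c_1m^2/\sigma_t^2(z))$. The pair $(z,z)$ is admissible, so optimality and the Cauchy–Schwarz inequality give
$$\frac{\sigma_t^2(z)}{\lambda+\sigma_t^2(z)}=r_t(z,z)\le r_t(x,z)\le\frac{\sigma_t^2(x)}{\lambda+\sigma_t^2(x)}.$$
Thus $\sigma_t^2(x)\ge\sigma_t^2(z)\ge c/\ln(1/g_n)$. By Lemma 2, there are at most $C(\ln(1/g_n))^{s/\nu}$ such steps.

**Far targets, $z\notin V$.** Put $u=k_t(\cdot,z)/\sigma_t(z)$, so that $\|u\|\le1$ and $r_t(y,z)=u(y)^2/(\lambda+\sigma_t^2(y))$. Optimality of $x$ and Lemma 1 give
$$\sup_V|u|\le C|u(x)|,\qquad u(x)^2\ge\lambda g_t.\tag{8}$$
Write $\chi u=u_1+u_2$, where $u_2$ is the $\langle\cdot,\cdot\rangle_t$-orthogonal projection onto $H_0$. If $s\in\mathbb N$, then $F=0$, and (7) gives $u_2=0$. Otherwise, (7) gives $\|u_2\|_t^2\le C|u_2|_0$, and Lemma 5 then gives $|u_2|_0\le C\sqrt{g_t}$.

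In both cases, (8) implies $|u_1|_0\le C|u(x)|$. By Lemma 3, $|u_1(x)|\le C\sigma_t(x)|u(x)|$. Since $\sigma_t(x_{t+1})\to0$, for large $t$ we obtain
$$u_2(x)^2\ge u(x)^2/4\ge\lambda g_t/4.\tag{9}$$
For integer $s$ this contradicts $u_2=0$. There are then only finitely many far steps in $B$, which proves the upper bound on $N_n(B)$ in that case.

Now let $s\notin\mathbb N$, and let $k_t^0$ be the reproducing kernel of $(H_0,\langle\cdot,\cdot\rangle_t)$. By (7), $u_2(x)=-\int F[u]\,k_t^0(\cdot,x)$. Cut $F[u]$ off smoothly between $B'$ and $\partial W$, and expand it in a real Fourier series. On $B'$ this gives $F[u]=\sum_ja_je_j$, with $|e_j|\le1$ and $|a_j|\le\omega_j$. The functions $e_j$ and the summable weights $\omega_j$ do not depend on $t$ or $z$. Define
$$\Phi_t=\sum_j\omega_j\iint e_j(y)k_t^0(y,y')e_j(y')\,dy\,dy'.$$
Each double integral is the squared norm of the functional $w\mapsto\int e_jw$ on $(H_0,\|\cdot\|_t)$. So $\Phi_t$ is nonnegative and nonincreasing, and Lemma 5 gives $\Phi_t\le C\sqrt{g_t}$. At a far step in $B$, the rank-one update, the Cauchy–Schwarz inequality and (9) give
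$$\Phi_t-\Phi_{t+1}=\frac{\sum_j\omega_j\big(\int e_j\,k_t^0(\cdot,x)\big)^2}{\lambda+k_t^0(x,x)}\ge c\,u_2(x)^2\ge c\,g_t.$$
Hence at most $C2^i$ such steps have $g_t\in(4^{-i-1},4^{-i}]$. Summing over $i$ and adding the near steps gives $N_n(B)\le Cg_n^{-1/2}$.

**Matching lower bounds.** For small $h$, the ball $B$ contains at least $ch^{-d}$ disjoint balls of radius $h/2$. One of them holds at most $Ch^dN_n(B)$ evaluations. Taking $h=c(1+N_n(B))^{-1/(2s)}$ in (3) gives
$$\bar\sigma_n^2(B)\ge c\,(1+N_n(B))^{-\nu/s}.$$
In each regime, the upper bound on either quantity now implies the claimed lower bound on the other.

**Bounds on $g_n$.** The upper bound is in (5). For the lower bound, let $h=n^{-1/(2\nu+d-1)}$. By convexity, $\mathcal X$ contains at least $ch^{1-d}$ parallel segments from $V$ to $U$ at mutual distance at least $h$. We have $R_n>0$ on $V$ and $R_n<\beta_n$ on $U$. So each segment contains a point of $S_n$ with $0\le R_n\le\beta_n$: either its starting point, or a point where $R_n=\beta_n$.

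One of these points, $y$, has at most $Cnh^{d-1}=Ch^{-2\nu}$ evaluations at distance less than $h/2$. By (3) and Lemma 1,
$$\alpha_n\ge\hat I_n(y,y)\ge ce^{-c_1\beta_n^2}h^{2\nu}.$$

For nested safe sets, fix $z\in U$. The reproducing property gives
$$1=\langle k(\cdot,z),k_n(\cdot,z)\rangle_n=\sigma_n^2(z)+\lambda^{-1}\sum_{i\le n}k(x_i,z)k_n(x_i,z).$$
Since $k>0$, we have $\sigma_n^2(z)\le\sigma_1^2(z)<1$. So $|k_n(x_i,z)|\ge c/n$ for some $i\le n$. This $x_i$ is still in $S_n$, and Lemma 1 with (6) gives $\alpha_n\ge cn^{-2}$. Both lower bounds on $\alpha_n$ are nonincreasing in $n$, so they pass to $g_n$. ∎

### Proof of Theorem 2

By (F4), the $\mu_n$ are uniformly bounded and converge uniformly to some $\mu_\infty$, and $\sigma_n$ decreases to a continuous $\sigma_\infty$. Given all the data, $f=\mu_\infty$ almost surely on a countable dense subset of $\{\sigma_\infty=0\}$, and hence on the whole of that set.

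For $m>0$, the function $\sigma_\infty$ is therefore bounded away from zero on the compact set $\{|f-\mu_\infty|\ge m/2\}$. So there is $\eta>0$ such that, for large $n$ and all $x\in\mathcal X$,
$$\sigma_n(x)\le\eta\quad\Longrightarrow\quad|\mu_n(x)-f(x)|\le m.\tag{10}$$
By (4) and (5), for large $n$ this applies throughout $S_n$.

Choose an open ball $V\supset B$ with closure in $\Omega$, and a compact connected set $Y\subset\Omega$ containing $V$ and $x_0$. Choose an open ball $U\subset\mathcal X$ and $m>0$ with $f\ge2m$ on $Y$ and $f\le-2m$ on $U$. In the nested case, $V$ can be taken inside some $S_n$, and (10) proves (a).

Consider the original safe sets. For large $n$, a point of $S_n\cap U$ would have $\mu_n<0$ by (10), which is impossible. Next, let $t=t(n)$. On $Y\cap S_t$, (4) and (5) give $\sigma_t^2\le C/\ln n$. By (10), on this set
$$R_t\ge c\sqrt{\ln n}>\beta_n\ge\beta_t.$$
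Thus $Y\cap S_t$ is both open and closed in $Y$. It contains $x_0$, so it equals $Y$. Consequently $\sigma_n^2\le\sigma_t^2\le C/\ln n$ on $Y$. Applying (10) again gives $\mu_n\ge m$ and $R_n>\beta_n$ on $Y$, which proves (a).

In both cases of (a), Theorem 1 gives $\ln(1/g_n)\asymp\ln n$. Part (b) follows from this, the variance estimates, and the upper bound in (1). Part (c) follows from Theorem 1, the lower bound in (1), and Lemma 6 below. ∎

## B Decay of the Acquisition Value

The lower bound in (1) comes from a boundary of dimension $d-1$. For smooth GP samples there is a matching upper bound, because a target far from the zero set of $f$ can be selected only while its variance is large.

**Lemma 6.** *Let $f$ be drawn from the prior, with $\nu\ge3/2$ and $d\ge2$. Almost surely, $g_n\le n^{-2\nu/(2\nu+d-1)+o(1)}$.*

*Proof.* Regard $f$ as defined on a cube $Q_0\supset\mathcal X$. Put $h=n^{-1/(2\nu+d-1)}$, so that $nh^{2\nu}=h^{1-d}$. Fix a small $\kappa>0$, and suppose that $g_n\ge h^{2\nu-\kappa}$ for arbitrarily large $n$.

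**Typical steps.** Given the first $t$ observations, $(f-\mu_t)(z_{t+1})/\sigma_t(z_{t+1})$ is standard normal. By the Borel–Cantelli lemma it is $O(\sqrt{\ln(t+2)})$. Lemma 1 gives $R_t^2(z_{t+1})\le C\ln n$ for $t<n$. Together with Lemma 2, this shows that at least $n/2$ steps $t<n$ satisfy
$$|f(z_{t+1})|\le C\sqrt{\ln n}\;\sigma_t(z_{t+1}),\qquad\sigma_t(x_{t+1})\le Ch^{\nu-\nu/(2s)}.\tag{11}$$

**A small set that captures the targets.** The expected number of dyadic cubes of side $\delta$ whose center has $|f|\le\tau$ is at most $C\tau\delta^{-d}$. Apply Markov's inequality and the Borel–Cantelli lemma over dyadic $\delta$ and $\tau$. Since $\nu>1$, the sample $f$ is Lipschitz. It follows that at most $(\tau+\delta)\delta^{-d}n^{o(1)}$ such cubes meet $\{|f|\le\tau\}$, uniformly for $\delta,\tau\in[ch,C]$.

We build a set $Z$, starting from $\{|f|\le h\}$. For each dyadic $\tau\in[h,2\max|f|]$, choose a dyadic side $\delta_\tau\asymp\tau^{1/\nu}h^{1/(2s)}$. In each cube of that side meeting $\{|f|\le\tau\}$, add a scaled copy of a fixed finite set that determines the polynomials of degree less than $s$.

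As $1/\nu+1/(2s)<1$, we have $\delta_\tau\ge ch$. Also $\tau\delta_\tau^{-d}\le Ch^{1-d}$. Indeed, this quantity is comparable to $\tau^{1-d/\nu}h^{-d/(2s)}$, which is monotone in $\tau$, and the bound holds at $\tau\asymp h$ and, since $d\ge2$, at $\tau\asymp1$. Hence $Z$ is covered by $D\le h^{1-d}n^{o(1)}$ balls of radius $h$.

Let $H'=\{w\in H:w|_Z=0\}$. Then
$$|w(z)|\le Ch^{\nu/(2s)}|f(z)|\,\|w\|\qquad(w\in H',\ z\in\mathcal X).\tag{12}$$
This is trivial if $|f(z)|\le h$. Otherwise it follows from (F3) on the cube of side $\delta_\tau$ containing $z$, where $\tau/2<|f(z)|\le\tau$.

**Each typical step learns about $Z$.** At a step satisfying (11), write $x=x_{t+1}$ and $z=z_{t+1}$. Decompose $k_t(\cdot,x)=v'+v''$, where $v'$ is the $\langle\cdot,\cdot\rangle_t$-orthogonal projection onto $H'$. By Lemma 1, (11) and (12),
$$\sqrt{\lambda g_n}\,\sigma_t(z)\le|k_t(z,x)|\le\sigma_t(z)\big(\|v''\|_t+Ch^\nu\sqrt{\ln n}\big).$$
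Let $\tilde\sigma_t^2$ be the posterior variance for the kernel of $H'$. For large $n$ we obtain
$$\sigma_t^2(x)-\tilde\sigma_t^2(x)=\|v''\|_t^2\ge\lambda g_n/4.$$

The orthogonal complement $H''$ of $H'$ in $H$ is the closed span of $\{k(\cdot,y):y\in Z\}$. Split the kernel matrix of $x_1,\dots,x_n$ accordingly, as $K=K'+K''$. The chain rule for determinants gives
$$c\,ng_n\le\sum_{t<n}\ln\frac{\lambda+\sigma_t^2(x_{t+1})}{\lambda+\tilde\sigma_t^2(x_{t+1})}=\ln\frac{\det(\lambda I+K)}{\det(\lambda I+K')}\le\ln\det(I+K''/\lambda).\tag{13}$$

**The total information about $Z$ is small.** If $w\in H''$ and $x\in Q_0$ is at distance $\rho>0$ from $Z$, then for each multi-index $\gamma$,
$$|\partial^\gamma w(x)|\le C_\gamma\,\rho^{-|\gamma|-\lceil s\rceil}\|w\|.\tag{14}$$
To see this, let $\psi$ be $\partial_x^\gamma k(x,\cdot)$ multiplied by a smooth cutoff that vanishes within distance $\rho/4$ of $x$ and equals one beyond $\rho/2$. For finite combinations $w$ of the $k(\cdot,y)$ with $y\in Z$, we have $\partial^\gamma w(x)=\langle w,\psi\rangle$. The Matérn bounds $|\partial^\gamma k(x,y)|\le C_\gamma|x-y|^{-|\gamma|}e^{-|x-y|/2}$ give $|\psi|_{\lceil s\rceil}\le C_\gamma\rho^{-|\gamma|-\lceil s\rceil}$. Now (14) follows by density.

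Let $\theta=\kappa/(2d)$. Partition $Q_0$ by splitting each dyadic cube of side $\delta>h$ whose distance from $Z$ is less than $\delta h^{-\theta}$. At most $CDh^{-\theta d}$ cubes are split at each level, so the partition has $D'\le CDh^{-\theta d}\ln n$ cubes.

On each final cube, $w\in H''$ is within $Ch^\nu\|w\|$ of a polynomial of bounded degree that depends linearly on $w$. For cubes of side at most $h$, this is (F3). For the others, (14) bounds the Taylor remainder of order $p$ by $C_ph^{\theta p-\lceil s\rceil}\|w\|$, and we take $p$ large.

The evaluation map $H''\to\mathbb R^n$ is therefore the sum of a map of rank at most $CD'$ and a map of squared Hilbert–Schmidt norm at most $Cnh^{2\nu}$. So the eigenvalues of $K''$ beyond the largest $CD'$ sum to at most $Cnh^{2\nu}$. All eigenvalues are at most $n$, and hence
$$\ln\det(I+K''/\lambda)\le CD'\ln n+Cnh^{2\nu}\le h^{1-d-\kappa/2}n^{o(1)}.$$
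By (13), $g_n\le h^{2\nu-\kappa/2}n^{o(1)}$. For large $n$ this contradicts $g_n\ge h^{2\nu-\kappa}$. Since $\kappa$ was arbitrary, the lemma follows. ∎
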